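# A CHARACTERIZATION OF THE INCIDENTAL PARAMETER PROBLEMS THAT INVARIANCE CAN SOLVE

Claude

*Autonomous unpublished manuscript*

This paper determines when the invariance method of Moreira [*Ann. Statist.* **37** (2009) 3660–3696] can reduce incidental parameters to a fixed dimension. We consider $N$ independent individuals who share a model with common support and a path-connected incidental parameter space. Either the incidental parameter is finite dimensional, or each observation has a positive, locally Lipschitz density on a Euclidean domain. We allow all groups that preserve the model and the structural parameter. Some group leaves a continuous maximal invariant of dimension less than $N$ if and only if the incidental parameter consists of a Gaussian location and a part on which transformations within the individual have a dense orbit. The dimension is then bounded in $N$. In particular, normal errors are necessary for the method in the basic instrumental variable and dynamic panel models.

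Whenever the reduction is possible, one explicit group achieves it, and its invariant likelihood is a product of marginal likelihoods times one noncentral Wishart factor. Under classical regularity conditions, and for effects whose empirical mean and covariance have a nondegenerate limit, the maximizer is consistent and asymptotically normal. It is also locally asymptotically minimax among estimators based on the within-individual invariants.

**1. Introduction.** When each individual in a sample has a parameter of its own, maximum likelihood can fail to estimate the parameter that all individuals share [21]. Moreira [19] proposes a general remedy. One looks for a group that preserves the model and the structural parameter, and whose maximal invariant in the parameter space has a dimension that does not grow with the sample size $N$. Maximizing the likelihood of the maximal invariant statistic then gives the maximum invariant likelihood estimator (MILE).

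The examples in [19] are of two kinds. In the first, a group acts within each individual and removes the incidental parameter. In the second, errors are normal, the orthogonal group acts across individuals, and the invariant likelihood is Wishart. The behavior of MILE for other likelihoods that do not factorize is left open there. All other applications known to us are of the same two kinds. For rotations, see [2, 4, 5, 7, 18]. For translations with nonnormal errors, see [25], which lists fixed dimension among the requirements of the method.

We know of no earlier result that says which models meet this requirement. Failing to find a group proves little, because a group may be nonlinear or discontinuous, and may mix the data of all individuals. Cheng [6] shows that any such group preserves the Fisher metric and the Amari–Chentsov tensor of a smooth model, but does not classify the groups.

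This paper shows that, under the assumptions of Section 2, there is no third kind. Section 3 describes the form of every symmetry of a sample of independent individuals. The parameter splits into a Gaussian location, on which symmetries act by Euclidean motions, and finitely many other components, which symmetries can only permute and transform one at a time. For individuals who share a model, a dichotomy follows. Either the model combines the two kinds of examples in [19], or every group leaves at least $N$ incidental parameters.

Section 4 applies this result. No group reduces logit, probit, Poisson or Tobit models below dimension $N$. The same holds for the basic instrumental variable (IV) and dynamic panel models whenever the error density is continuous, positive and nonnormal. A point process example shows that our finiteness assumption cannot be dropped.

Section 5 treats the models that can be reduced. For each of them, we give a group, compute its invariant likelihood and, under regularity conditions, derive the asymptotic theory of MILE. The link with a normal random effects likelihood that we use is known for linear Gaussian models [5, 18]. Section 6 concludes, and the Appendix contains the proofs.

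Several ideas in the proofs have precedents. That linear mixing of independent variables forces normality is the Darmois–Skitovich theorem [8, 22]; see [12] for independent subspaces. Work on nonlinear independent component analysis [16, 17] uses the fact that a nonlinear map acts linearly on log-likelihood ratios, and meets Gaussian locations as an exceptional case. Theorem 3.1 is a statistical analogue of the de Rham decomposition [9, 11]. We also adapt Harrison's proof that the center of a cubic form is commutative [14], and the fixed point argument for arcwise connected subgroups associated with [24].

**2. Symmetries and the dimension of the maximal invariant.** The observations $y_1,\dots,y_N$ are independent, and $y_i$ has density $f_i(y;\gamma,\eta_i)$. The structural parameter $\gamma$ ranges over an arbitrary set, and the incidental parameters $\eta_i$ vary freely of each other. The subscript on $f_i$ allows for covariates. Let $H_{i\gamma}$ be the set of laws of $y_i$ for a given $\gamma$; we identify $\eta_i$ with its law. Write $\omega=(\gamma,\eta_1,\dots,\eta_N)$, let $f_\omega$ be the joint density, and let $\Omega_\gamma=\prod_iH_{i\gamma}$. All topological terms refer to the total variation distance.

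ASSUMPTION 2.1. The laws of each $y_i$ are mutually absolutely continuous, and each $H_{i\gamma}$ is path-connected.

ASSUMPTION 2.2. At least one of the following holds:

(a) the spaces $H_{i\gamma}$ are separable and have bounded topological (covering) dimension;

(b) each $y_i$ takes values in a connected open subset of a Euclidean space, on which its Lebesgue densities are positive and locally Lipschitz.

Part (a) holds if the laws are parametrized continuously and one-to-one by an open or closed subset of a fixed Euclidean space. Part (b) allows infinite-dimensional incidental parameters, such as the transformation model of [19] with smooth transformations.

Take points $\omega_0,\dots,\omega_m$, possibly with different values of $\gamma$, and weights $t_l\ge0$ that sum to one. Their *geometric mixture* is the law with density proportional to $\prod_lf_{\omega_l}^{t_l}$. Their log Hellinger transform is

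$$\kappa(t;\omega_0,\dots,\omega_m)=\ln\int\prod_lf_{\omega_l}^{t_l}\in(-\infty,0].$$

For two points with equal weights, $e^\kappa$ is the Hellinger affinity.

DEFINITION 2.1. A *symmetry* is a bijection $g$ of the parameter space that maps each $\Omega_\gamma$ onto itself and satisfies $\kappa(t;g\omega_0,\dots,g\omega_m)=\kappa(t;\omega_0,\dots,\omega_m)$ for all points and weights.

*Comments.* 1. Any bimeasurable bijection of the sample space, or of the range of a sufficient statistic, that preserves the model and $\gamma$ induces a symmetry. This covers all groups considered in [19]. We also allow the action on $\eta$ to depend on $\gamma$.

2. Conversely, let $X$ be the array of all ratios $f_\omega/f_{\omega'}$, which is minimal sufficient. The function $e^\kappa$ gives the Laplace transforms of the log-likelihood ratios on an open set, and so determines their laws. Permuting the entries of $X$ by $g$ therefore carries the law of $X$ under $\omega$ to its law under $g\omega$. Every group of symmetries acts on the minimal sufficient statistic in this way.

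DEFINITION 2.2. Let $d_N(\gamma)$ be the least $d$ for which there are a group of symmetries and a continuous map $\lambda:\Omega_\gamma\to\mathbb R^d$ such that each level set of $\lambda$ lies in the closure of one orbit. Set $d_N(\gamma)=\infty$ if there is no such $d$, and let $d_N=\sup_\gamma d_N(\gamma)$.

A continuous maximal invariant is such a map. The method of [19] therefore requires $d_N$ to be bounded. Passing to closures loses nothing, because the law of an invariant statistic is constant on the closure of an orbit.

**3. Transformations across individuals.** The first result describes all symmetries. Individuals may have different models.

THEOREM 3.1. *Suppose that Assumptions 2.1 and 2.2 hold. There are disjoint index sets $S_1,\dots,S_N$ and, for each $\gamma$, coordinates*

$$\eta_i=(\mu_i,(\tau_s)_{s\in S_i})\in\mathbb R^{k_{i\gamma}}\times\prod_{s\in S_i}\mathcal T_{s\gamma}$$

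*that identify $H_{i\gamma}$ with this topological product. For each $\gamma$, all but finitely many $\mathcal T_{s\gamma}$ are single points. In these coordinates,*

$$f_i(y;\gamma,\eta_i)=f_{i\gamma}(y)\exp\{\mu_i'Z_{i\gamma}(y)-|\mu_i|^2/2\}\prod_{s\in S_i}r_s(y;\gamma,\tau_s),\tag{3.1}$$

*and the following statements hold.*

(a) *Under every geometric mixture, the variables $\{Z_{i\gamma}\}_{i,\gamma}$ are jointly normal. This family and the families $\{r_s(\cdot\,;\gamma,\tau)\}_{\gamma,\tau}$, one for each $s$, are mutually independent.*

(b) *For each $\gamma$, a symmetry moves $(\mu_1,\dots,\mu_N)$ by a Euclidean motion that does not depend on the $\tau_s$. There is a permutation $\pi$ of $\bigcup_iS_i$, the same for all $\gamma$, such that the new value of $\tau_{\pi(s)}$ depends only on $(\gamma,\tau_s)$.*

(c) *If $\pi(s)=s\in S_i$, then transforming $\tau_s$ in this way and leaving all other coordinates fixed is a symmetry of the model of individual $i$ alone.*

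(d) *Call $s$ obstructed at $\gamma$ if the symmetries that move only $\tau_s$ have no dense orbit in $\mathcal T_{s\gamma}$. Then $d_N(\gamma)$ is at least the number of components obstructed at $\gamma$.*

Now let all individuals share a model $f(y;\gamma,\eta)$.

DEFINITION 3.1. The model is *Gaussian–transitive* if, for each $\gamma$, the incidental parameter can be written one-to-one as $\eta=(\mu,\tau)$, with range $\mathbb R^{k_\gamma}\times\mathcal T_\gamma$, so that:

(i) $f(y;\gamma,\mu,\tau)=f(y;\gamma,0,\tau)\exp\{\mu'Z_\gamma(y)-|\mu|^2/2\}$;

(ii) under every geometric mixture, the family $\{Z_\gamma\}_\gamma$ is jointly normal and independent of the family of all ratios $f(y;\gamma,0,\tau)/f(y;\gamma,0,\tau')$;

(iii) the group $G_1$ of symmetries of one individual's model that have the form $(\gamma,\mu,\tau)\mapsto(\gamma,\mu,h_\gamma\tau)$ has a dense orbit in each $\mathcal T_\gamma$.

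The first kind of example in [19] has $k_\gamma=0$. The second has no $\tau$. It is a case of $y\sim N(c_\gamma+A_\gamma\eta,\Sigma_\gamma)$, where (ii) holds because $Z_\gamma$ is affine in $y$ and geometric mixtures of normal laws are normal.

Let $G_N$ be the group generated by a copy of $G_1$ for each individual and by the orthogonal $N\times N$ matrices that fix the vector of ones. The latter act on the matrix with rows $\mu_i'$ and leave the $\tau_i$ unchanged.

THEOREM 3.2. *Suppose that individuals share a model that satisfies Assumptions 2.1 and 2.2. The following are equivalent:*

(a) *$d_N<N$ for some $N$;*

(b) *$d_N$ is bounded in $N$;*

(c) *the model is Gaussian–transitive.*

*In that case $G_N$ is a group of symmetries, and its orbit closures are the level sets of $\lambda=(\sum_i\mu_i,\sum_i\mu_i\mu_i')$. Hence $d_N(\gamma)\le k_\gamma(k_\gamma+3)/2$.*

*Comments.* 1. The theorem assumes no moments and no differentiability in the parameters. The group need not be a Lie group or carry a Haar measure.

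2. Condition (ii) does not make all the data normal, even without $\tau$. Let $x\sim N(\eta,1)$, and let a count be Poisson with mean $\gamma x^2$ given $x$. Summing a geometric mixture over the count leaves a factor $e^{-cx^2}$ with $c\ge0$. This model is therefore Gaussian–transitive.

**4. Examples.**

4.1. *Discrete and censored outcomes.* Here individuals may have different models.

COROLLARY 4.1. *Suppose that Assumptions 2.1 and 2.2 hold, and fix $\gamma$. If every individual has an outcome whose probability is positive and not constant in $\eta_i$, then $d_N(\gamma)\ge N$.*

This covers the usual logit, probit, Poisson and Tobit models with fixed effects, static or dynamic, conditional on any covariates. Some of them can be handled by conditioning [1] or functional differencing [3]. No choice of group reproduces those solutions as a reduction of the parameter space.

4.2. *Instrumental variables and dynamic panels.* Model (b) below is the canonical form of the IV model in [19]. It is also the errors-in-variables model.

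COROLLARY 4.2. *In (a) and (b), let $\eta_i\in\mathbb R$, and let the errors be i.i.d. with a known, continuous and positive density.*

(a) *Let $y_{it}=\rho y_{i,t-1}+\eta_i+\sigma u_{it}$ for $t=1,\dots,T$, with $T\ge2$, $y_{i0}=0$, $\sigma>0$ and at least two possible values of $\rho$. If the errors are normal, $d_N$ is bounded. Otherwise $d_N\ge N$ for all $N$.*

(b) *The same conclusion holds for $y_i=\eta_i(\beta,1)'+v_i\in\mathbb R^2$, with at least two possible values of $\beta$.*

(c) *If $y_{i1},\dots,y_{iT}$ are independent $N(\gamma,\eta_i)$, with $\gamma\in\mathbb R$ and $\eta_i>0$, then $d_N\ge N$ for all $N$.*

*Comment.* Symmetries restrict to submodels obtained by restricting $\gamma$. The negative results therefore persist when the error density is part of $\gamma$ and some admissible density is nonnormal.

4.3. *A point process model.* Let $y_i$ consist of two independent Poisson processes on $[0,1]$ with intensities $\eta_i$ and $\gamma\eta_i$. Here $\gamma>0$, and $\eta_i$ is any positive integrable function. Assumption 2.1 holds. Place the individuals end to end on $[0,N]$, and apply increasing time changes that are absolutely continuous in both directions. These preserve the model and $\gamma$. Matching cumulative intensities shows that $\sum_i\int\eta_i$ is a maximal invariant. It is continuous, being a function of the probability of no events. Hence $d_N\le1$.

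Yet the probability of no events varies with $\eta_i$. The proof of Corollary 4.1 shows that this cannot happen in a Gaussian–transitive model. Thus Theorem 3.2 is false without Assumption 2.2.

**5. The maximum invariant likelihood estimator.** Let individuals share a Gaussian–transitive model that satisfies Assumption 2.1, with $k_\gamma=k\ge1$. (If $k=0$, the invariant likelihood is an ordinary i.i.d. likelihood.) Groups act on minimal sufficient statistics as in Section 2. A maximal invariant statistic means the $\sigma$-field of events that each group element preserves up to a null set.

Let $M_i$ be the maximal invariant of individual $i$ under $G_1$. Fix a parameter value with $\mu=0$, and let $\nu$ be the law of $M_i$ at that value. Put $n=N-1$, and define

$$\bar\mu=\frac1N\sum_i\mu_i,\qquad\Lambda=\frac1n\sum_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)',\qquad\theta=(\gamma,\bar\mu,\Lambda).$$

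Define $\bar Z_\gamma$ and $W_\gamma$ in the same way from the vectors $Z_\gamma(y_i)$.

PROPOSITION 5.1. *The vector $Z_\gamma(y_i)$ is a function of $M_i$, and $M_i$ has $\nu$-density $\bar f_\gamma\exp\{\mu_i'Z_\gamma-|\mu_i|^2/2\}$, where $\bar f_\gamma$ does not depend on $\eta_i$. For $n\ge k$, the invariant likelihood under $G_N$ is*

$$\mathcal L_N(\theta)=\prod_{i=1}^N\bar f_\gamma(M_i)\cdot\exp\Big\{N\bar\mu'\bar Z_\gamma-\frac N2|\bar\mu|^2-\frac n2\operatorname{tr}\Lambda\Big\}\;{}_0F_1\Big(\frac n2;\frac{n^2}4\Lambda W_\gamma\Big).\tag{5.1}$$

Here ${}_0F_1$ is the Bessel function of matrix argument that appears in the noncentral Wishart density. To study (5.1), consider the density that $M_i$ would have if $\mu_i$ were drawn from $N(\bar\mu,\Lambda)$:

$$\varphi_\theta=\bar f_\gamma\,|I+\Lambda|^{-1/2}\exp\Big\{\frac12|Z_\gamma|^2-\frac12(Z_\gamma-\bar\mu)'(I+\Lambda)^{-1}(Z_\gamma-\bar\mu)\Big\}.$$

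We ask that this finite-dimensional family be regular.

ASSUMPTION 5.1. The parameter $\gamma$ is Euclidean, and $\theta^*$ is interior to a compact set $\Theta$ on which $\Lambda$ is positive definite. The functions $\ln\bar f_\gamma$ and $Z_\gamma$ are twice continuously differentiable in $\gamma$. A function $b\ge1$ bounds $|Z_\gamma|^2$, $|\ln\varphi_\theta|$ and the first two derivatives of $\ln\varphi_\theta$ on $\Theta$, and $\int b^2\sup_{\theta\in U}\varphi_\theta\,d\nu<\infty$ for some neighborhood $U$ of $\theta^*$. No other point of $\Theta$ gives the law $\varphi_{\theta^*}$, and the Fisher information $\mathcal I$ of $\varphi_\theta$ at $\theta^*$ is nonsingular.

Let the MILE $\hat\theta_N$ maximize $\mathcal L_N$ over $\Theta$, and let $\tilde\theta_N$ maximize $L_N(\theta)=\sum_i\ln\varphi_\theta(M_i)$ over $\Theta$. Ties are broken lexicographically. Let $\zeta\sim N(0,(\mathcal I^{-1})_{\gamma\gamma})$.

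THEOREM 5.1. *Suppose that Assumption 5.1 holds.*

(a) *Along any nonrandom sequence of parameters with $\theta_N=(\gamma_N,\bar\mu_N,\Lambda_N)\to\theta^*$,*

$$\hat\theta_N\to_p\theta^*,\qquad\sqrt N(\hat\theta_N-\tilde\theta_N)\to_p0,\qquad\sqrt N(\hat\gamma_N-\gamma_N)\to_d\zeta.$$

(b) *Let $w\ge0$ be bounded and continuous, with convex symmetric sublevel sets. For any estimators $\check\gamma_N$ based on $M_1,\dots,M_N$,*

$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}\sup_{\omega:\,|\theta(\omega)-\theta^*|\le\delta}E_\omega w\big(\sqrt N(\check\gamma_N-\gamma)\big)\ge Ew(\zeta).$$

*MILE attains this bound, also with $\limsup$ in place of $\liminf$.*

*Comments.* 1. Only the empirical mean and covariance of the $\mu_i$ are restricted, and the $\tau_i$ are arbitrary. Competitors in (b) need not be invariant to rotations. If there is no $\tau$, then $M_i$ is sufficient.

2. Concentrating $(\bar\mu,\Lambda)$ out of $L_N$ near $\theta^*$ gives, up to a constant,

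$$\sum_i\Big\{\ln\bar f_\gamma(M_i)+\frac12|Z_\gamma(M_i)|^2\Big\}-\frac N2\ln|W_\gamma|.$$

The sum is the ordinary profile log-likelihood of the $M_i$, and $Z_\gamma(M_i)$ is the estimate of $\mu_i$. To first order, MILE corrects the profile likelihood by the log determinant of the covariance of the estimated effects.

**6. Conclusion.** For individuals who share a model satisfying Assumptions 2.1 and 2.2, invariance has two ways to reach a fixed dimension. It can remove a parameter within each individual, or it can rotate a Gaussian location across individuals. If the two together do not suffice, no group leaves fewer than $N$ parameters. If they do, a likelihood of Wishart type is always available, and under Assumption 5.1 its maximizer has the usual asymptotic properties.

Our results concern exact invariance and a fixed amount of data per individual. Theorem 5.1 concerns the group $G_N$; other groups give other estimators. Section 4.3 shows that at least one more mechanism exists when both the observation and the incidental parameter are infinite dimensional. We have not classified those models, or models whose support depends on the parameter.

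## APPENDIX OF PROOFS

**Proofs of results stated in Section 3.** We begin with two bounds on dimension.

LEMMA A.1. *Let $F$ map $[0,1]^m$ continuously into a separable metric space of dimension less than $m$. Then $F$ is constant on some connected set that meets two opposite faces of the cube.*

PROOF. For $\varepsilon>0$, the image has a finite open cover by sets of diameter less than $\varepsilon$, with no point in more than $m$ sets. The connected components of their preimages form an open cover of the cube with the same multiplicity bound. By Lebesgue's covering theorem ([15], Chapter IV), a finite cover with this bound has a member that meets two opposite faces. The closure of that member is a continuum whose image has diameter at most $\varepsilon$. Let $\varepsilon\to0$, and take a Hausdorff limit along a subsequence with a fixed pair of faces. $\square$

LEMMA A.2. *Under Assumption 2.2(b), let $D$ be the dimension of the sample space. If $v_1,\dots,v_m$ are nonconstant linear combinations of log-likelihood ratios that are independent under some $\omega$, then $m\le D$.*

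PROOF. Each $v_j$ is locally Lipschitz on a connected open set, so its gradient is nonzero on a set of positive measure. By the coarea formula, its law has a nonzero absolutely continuous part. By independence, so does the law of $(v_1,\dots,v_m)$. The range of this locally Lipschitz map then has positive measure in $\mathbb R^m$, which requires $m\le D$. $\square$

PROOF OF THEOREM 3.1. We work with measurable functions modulo functions that are constant almost everywhere. Independence, normality and cumulants of order at least two make sense for such classes. Identify $\omega\in\Omega_\gamma$ with the class of $\ln f_\omega$. Let $V_\gamma$ be the linear span of $\Omega_\gamma-\Omega_\gamma$, and let $V=\sum_\gamma V_\gamma$. Fix a base point $b_\gamma$ in each $\Omega_\gamma$.

*Step 1. Splittings.* Call a linear idempotent $p$ on $V$ a *splitting* if:

- $pV$ and $(1-p)V$ are independent under every geometric mixture; and
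- for each $\gamma$, the formula $[\omega,\omega']_p=\omega+p(\omega'-\omega)$ defines a continuous map from $\Omega_\gamma^2$ to $\Omega_\gamma$.

A splitting preserves each $V_\gamma$, and $1-p$ is again a splitting. Every element of $V$ is uniquely a sum $\sum_iv_i(y_i)$. The projection $p_i$ on the $i$th term is a splitting.

For a symmetry $g$, set $U_g(\omega-\omega')=g\omega-g\omega'$. By comment 2 to Definition 2.1, a linear combination of differences is constant if and only if its image is. Hence $U_g$ extends to a linear bijection of $V$ that preserves each $V_\gamma$. By the same comment, the joint law of elements $v_j$ under a geometric mixture agrees, up to translation, with that of the $U_gv_j$ under the mixture of the image points. Since $g$ preserves affinities, it is a homeomorphism. Thus $p\mapsto U_gpU_g^{-1}$ permutes the splittings.

*Step 2. The Gaussian subspace.* Let $\mathcal A$ be the set of words $a=w\,pq(1-p)$, where $p$ and $q$ are splittings and $w$ is a possibly empty product of splittings. Let $a^*$ be the product of the same factors in reverse order. Define

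$$J_\gamma=\sum_{a\in\mathcal A}aV_\gamma,\qquad J=\sum_\gamma J_\gamma,\qquad K=\{x\in V:a^*x=0\text{ for all }a\in\mathcal A\}.$$

These subspaces are preserved by all splittings and all $U_g$. We claim that

$$\text{under every geometric mixture, $J$ is jointly normal and independent of $K$.}\tag{A.1}$$

Call a geometric mixture *rich* for a finite subset of $V$ if the subset lies in the span of differences of points with positive weight. The subset then has a joint moment generating function near the origin, because the weights can be perturbed. Every geometric mixture is a total variation limit of rich ones: add the required points with weights tending to zero, and use dominated convergence. Each covariance or cumulant below is taken under a mixture that is rich for the finitely many vectors involved.

Let $c$ denote a joint cumulant. Mixed cumulants of independent families vanish, so

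$$c(px_1,x_2,\dots,x_m)=c(px_1,px_2,\dots,px_m).$$

Thus a splitting can be moved from any argument to any other. For $m=2$, this gives $\operatorname{cov}(ax,y)=\operatorname{cov}(x,a^*y)$, so $J$ and $K$ are uncorrelated. For $m\ge3$, with further arguments suppressed,

$$c(pqx,y,z)=c(qx,py,z)=c(x,py,qz)=c(px,y,qz)=c(qpx,y,z).$$

Replacing $x$ by $(1-p)x$ makes the last term zero. A prefix $w$ can be moved to the second argument. Hence every cumulant of order at least three with an argument in $J$ vanishes.

For finitely many given elements of $J$ and $K$, these identities involve one finite set of vectors, whatever the order of the cumulant. Under a rich mixture, the joint cumulant generating function is therefore a quadratic in the $J$ variables plus a function of the $K$ variables. This proves normality and independence under rich mixtures. Both properties pass to limits, which proves (A.1). In particular, $J\cap K=\{0\}$.

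*Step 3. The space $J_\gamma$ is finite dimensional, and $\Omega_\gamma+J_\gamma=\Omega_\gamma$.* Let $C_\gamma$ be the additive group generated by the vectors $a(\omega'-\omega'')$, with $a\in\mathcal A$ and $\omega',\omega''\in\Omega_\gamma$. It spans $J_\gamma$. For $\omega\in\Omega_\gamma$, put $\omega_1=[\omega',\omega]_p$ and $\omega_2=[\omega'',\omega]_p$. Then $\omega_1-\omega_2=(1-p)(\omega'-\omega'')$ and $p(\omega_2-\omega)=0$. Consequently,

$$\big[\omega,[\omega_2,\omega_1]_q\big]_p=\omega+pq(1-p)(\omega'-\omega'').\tag{A.2}$$

Also, if $\omega+z\in\Omega_\gamma$, then $\omega+\tilde pz=[\omega,\omega+z]_{\tilde p}\in\Omega_\gamma$ for every splitting $\tilde p$. Hence $\Omega_\gamma+C_\gamma=\Omega_\gamma$. All these operations are continuous, and $\omega'$ can be joined to $\omega''$ by a path. So each $z\in C_\gamma$ is the endpoint of a path $z(u)\in C_\gamma$, $0\le u\le1$, with $z(0)=0$ and $b_\gamma+z(u)$ continuous.

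Give $J_\gamma$ the norm defined by the standard deviation under $b_\gamma$. By (A.1), the affinity between $b_\gamma+z$ and $b_\gamma+z'$ is $\exp(-\|z-z'\|^2/8)$. The norm topology and the total variation topology thus agree on $b_\gamma+C_\gamma$.

Take linearly independent $z_1,\dots,z_m\in C_\gamma$. Extend their paths to $\mathbb R$ by $z_j(u+1)=z_j(u)+z_j$, and put $F(u)=\sum_jz_j(u_j)$. Then $F:\mathbb R^m\to C_\gamma$ is continuous, and

$$\sup_u\Big\|F(u)-\sum_ju_jz_j\Big\|<\infty.\tag{A.3}$$

The fibers of $F$ therefore have bounded diameter. Under Assumption 2.2(a), Lemma A.1 applied to a large cube gives $m\le\dim\Omega_\gamma<\infty$. Under Assumption 2.2(b), an orthonormal basis of the span of the $z_j$ is independent, so $m\le D$ by Lemma A.2. In both cases $J_\gamma$ is finite dimensional.

Now let the $z_j$ be a basis of $J_\gamma$, and use it to identify $J_\gamma$ with $\mathbb R^m$. For any $z$, the map $u\mapsto z+u-F(u)$ has bounded range by (A.3). By Brouwer's theorem it has a fixed point, at which $F(u)=z$. Hence $C_\gamma=J_\gamma$.

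*Step 4. With $K_\gamma=K\cap V_\gamma$, we have $V_\gamma=J_\gamma\oplus K_\gamma$.* Choose finitely many words with $J_\gamma=\sum_ja_jV_\gamma$, and let $B=\sum_ja_ja_j^*:V_\gamma\to J_\gamma$. Suppose that $Bx=0$. Then $\sum_j\operatorname{var}(a_j^*x)=\operatorname{cov}(x,Bx)=0$, so every $a_j^*x=0$. For any $a\in\mathcal A$, write $aa^*x=\sum_ja_jx_j$. Then

$$\operatorname{var}(a^*x)=\operatorname{cov}(x,aa^*x)=\sum_j\operatorname{cov}(a_j^*x,x_j)=0.$$

Thus $\ker B=K_\gamma$. Since $J\cap K=\{0\}$, the restriction of $B$ to $J_\gamma$ is injective, and hence onto $J_\gamma$. The decomposition follows.

Put $\mathcal T_\gamma=(\Omega_\gamma-b_\gamma)\cap K$. By Step 3, $\Omega_\gamma=b_\gamma+J_\gamma+\mathcal T_\gamma$, and $\mathcal T_\gamma$ spans $K_\gamma$.

*Step 5. The components.* The commutator $pq-qp=pq(1-p)-(1-p)qp$ maps $K$ into $J\cap K$. So all splittings commute on $K$.

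Take finitely many splittings, and form all products that use either $p$ or $1-p$ from each. The images of $K$ under these products are mutually independent under every geometric mixture, by induction on the number of splittings. Let $e_1,\dots,e_m$ be the products that do not vanish on $K_\gamma$.

The set $\mathcal T_\gamma$ contains $0$ and is closed under $(v,v')\mapsto v+p(v'-v)$ for each splitting $p$. By composition, the same holds for each $e_j$. Hence $\mathcal T_\gamma=\sum_je_j\mathcal T_\gamma$. By independence under $b_\gamma$, the affinity between two points of $\Omega_\gamma$ is the product of the affinities of their coordinates. So $\Omega_\gamma$ is the topological product of $J_\gamma$ and the sets $e_j\mathcal T_\gamma$. Each of these sets is path-connected and has more than one point.

Choose a path with distinct endpoints in each $e_j\mathcal T_\gamma$. This gives a map from $[0,1]^m$ to $\Omega_\gamma$ none of whose fibers meets opposite faces. Lemma A.1 bounds $m$ under Assumption 2.2(a), and Lemma A.2 bounds it under Assumption 2.2(b). Choose the splittings so that $m$ is maximal. Every splitting then acts on each $e_jK_\gamma$ as zero or as the identity.

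Let $K_s$ be the nonzero joint eigenspaces of all splittings on $K$, and put $\mathcal T_{s\gamma}=\mathcal T_\gamma\cap K_s$. We have shown that

$$\Omega_\gamma=b_\gamma+J_\gamma+\sum_s\mathcal T_{s\gamma}$$

is a topological product with finitely many nontrivial factors. Any finitely many $K_s$ are separated by finitely many splittings, so the $K_s$ are mutually independent.

Since $\sum_ip_i=1$, each $K_s$ lies in exactly one $p_iV$. This defines $S_i$. Let $Z_{i\gamma}$ be a basis of $p_iJ_\gamma$ that is standard normal under $b_\gamma$. Let $f_{i\gamma}$ be the density of $y_i$ under $b_\gamma$, and let $r_s(\cdot\,;\gamma,\tau)=e^\tau/E_{b_\gamma}e^\tau$. Together with (A.1), this proves (3.1) and part (a).

*Step 6. Parts (b) and (c).* The map $U_g$ preserves $J_\gamma$ and permutes the $K_s$, and

$$g\Big(b_\gamma+z+\sum_s\tau_s\Big)=gb_\gamma+U_gz+\sum_sU_g\tau_s.$$

The action on $z$ is affine. It is an isometry because $g$ preserves affinities. This proves (b).

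For (c), fix weights $t_l$ and values $\gamma_l$, and let $Q$ be the corresponding geometric mixture of the $b_{\gamma_l}$. For $\omega_l\in\Omega_{\gamma_l}$, part (a) gives

$$\kappa=\kappa_0+\kappa_J+\sum_s\kappa_s,\qquad\kappa_s=\ln E_Q\prod_lr_s(\cdot\,;\gamma_l,\tau_{ls})^{t_l}.$$

Here $\kappa_0$ is the value at the base points, and $\kappa_J$ depends only on the $\mu$ coordinates. Setting the other coordinates to zero shows that $\kappa_s\le-\kappa_0$.

Suppose that $\pi(s)=s$, and let $h$ be the induced bijection of the tuples $(\tau_{ls})_l$. Changing only the $s$ coordinates of the $\omega_l$ changes only the $s$ coordinates of the $g\omega_l$. Since $g$ preserves $\kappa$, the difference $\kappa_s\circ h-\kappa_s$ is constant. The two functions have the same finite supremum, so the constant is zero. Moving only $\tau_s$ therefore preserves $\kappa$. As $\kappa$ is a sum over individuals, (c) follows.

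*Step 7. Part (d).* Let $s_1,\dots,s_m$ be obstructed at $\gamma$. On $\mathcal T_{s_j\gamma}$, let $\delta_j$ be the distance to one orbit of the symmetries that move only this coordinate. It is continuous, nonconstant and invariant under those symmetries. Regard it as a function on $\Omega_\gamma$.

Suppose that symmetries $g$ and $g'$ send the same component to $s_j$. Then $g'g^{-1}$ fixes $s_j$, and (c) gives $\delta_j(g\omega)=\delta_j(g'\omega)$. Only components that are nontrivial at $\gamma$ can be sent to $s_j$, and there are finitely many. Hence $\delta_j$ takes finitely many values on any orbit of any group of symmetries. By continuity, the same holds on the closure of the orbit.

Choose a path in each $\mathcal T_{s_j\gamma}$ whose endpoints have different values of $\delta_j$, and fix all other coordinates. This maps $[0,1]^m$ into $\Omega_\gamma$. Suppose that $\lambda$ is as in Definition 2.2, with $d<m$. By Lemma A.1, some connected set that meets two opposite faces is mapped into one orbit closure. Every $\delta_j$ is constant on that set. This contradicts the choice of paths. $\square$

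PROOF OF THEOREM 3.2. Clearly (b) implies (a).

Suppose that (a) holds, and apply Theorem 3.1 for that $N$. Exchanging individuals $i$ and $j$ is a symmetry that carries $S_i$ onto $S_j$. By Theorem 3.1(b), conjugation by it carries the symmetries that move only $\tau_s$ onto those that move only $\tau_{\pi(s)}$. So one obstructed component at $\gamma$ would produce at least $N$ of them, contrary to Theorem 3.1(d). No component is therefore obstructed at any $\gamma$.

Take $\mu=\mu_1$ and $\tau=(\tau_s)_{s\in S_1}$. Conditions (i) and (iii) of Definition 3.1 hold. Condition (ii) follows from Theorem 3.1(a), since every geometric mixture for one individual is a marginal of one for the sample. This proves (c).

Suppose that (c) holds. Fix base values $\tau^0_\gamma$, and consider one individual at points $(\gamma_l,\mu_l,\tau_l)$. Let $Q$ be the geometric mixture of the points $(\gamma_l,0,\tau^0_{\gamma_l})$. By (i) and (ii), $\kappa$ is the sum of a term free of the $\mu_l$ and

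$$\ln E_Q\exp\Big\{\sum_lt_l\big(\mu_l'Z_{\gamma_l}-|\mu_l|^2/2\big)\Big\}.$$

This is a polynomial of degree at most two in the $\mu_l$, with coefficients that depend only on the $t_l$ and $\gamma_l$. Its sum over individuals depends only on the sums $\sum_i\mu_{li}$ and $\sum_i\mu_{li}\mu_{l'i}'$. Orthogonal matrices that fix the vector of ones preserve these sums. Hence $G_N$ consists of symmetries.

By (i), $Z_\gamma$ is standard normal under $(\gamma,0,\tau)$. The decomposition of $\kappa$ for two points then shows that $\mathbb R^{k_\gamma}\times\mathcal T_\gamma$ has the product topology. So $\lambda$ is continuous. Two matrices with the same column sums and the same Gram matrix differ by an orthogonal matrix that fixes the vector of ones. Since $G_1$ acts by isometries, all its orbits are dense. The level sets of $\lambda$ are therefore the orbit closures. Finally, $k_\gamma$ is bounded, by Assumption 2.2(a) or by Lemma A.2 for one individual. This proves (b). $\square$

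**Proofs of results stated in Section 4.**

PROOF OF COROLLARY 4.1. By Theorem 3.1(d), it suffices to find an obstructed component for each individual. Suppose that individual $i$ has none, and let $y_0$ be the outcome in the statement. A nondegenerate normal variable has no atoms, so $k_{i\gamma}=0$. The symmetries of this individual's model then have a dense orbit in $H_{i\gamma}$.

Among the events of the minimal sufficient $\sigma$-field that contain $y_0$, choose one, $A$, of least probability under some fixed parameter. It is an atom of that $\sigma$-field. Likelihood ratios are almost surely constant on $A$, so $P_\eta(y_0)=cP_\eta(A)$ for a constant $c$.

By comment 2 to Definition 2.1, the list of masses $\alpha_1,\alpha_2,\dots$ of all atoms is the same throughout an orbit. On the dense orbit, $P_\eta(y_0)$ thus lies in $\{0,c\alpha_1,c\alpha_2,\dots\}$. This set is countable, and it is closed because the masses are summable. By continuity, it contains $P_\eta(y_0)$ for every $\eta$. Since $H_{i\gamma}$ is connected, $P_\eta(y_0)$ is constant, a contradiction. $\square$

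PROOF OF COROLLARY 4.2. Assumptions 2.1 and 2.2(a) hold. With normal errors, models (a) and (b) are Gaussian–transitive. By Theorem 3.2, it remains to show that the other models are not. Suppose that one of them is.

For $\gamma'\ne\gamma$, let $\Delta(\eta)$ be the supremum over $\eta'$ of the affinity between $(\gamma,\eta)$ and $(\gamma',\eta')$. It is positive, continuous and invariant under symmetries of one individual. If $k_\gamma=0$, it is therefore constant. If $k_\gamma\ge1$, then $k_\gamma=1$ and there is no $\tau$, by Lemma A.1, because the family has dimension one.

In (c), $\Delta(\eta)<1$ and $\Delta(\eta)\to1$ as $\eta\to\infty$, so $k_\gamma\ne0$. The log-likelihood ratios at fixed $\gamma$ are affine in a chi-square variable, so $k_\gamma\ne1$. This is a contradiction.

In (a) and (b), $\eta$ translates $y_i$ along a vector $a_\gamma$, equal to $(1,1+\rho,\dots)'$ or $(\beta,1)'$. Choose $\gamma'$ with $a_{\gamma'}$ not parallel to $a_\gamma$. Take a linear function of $y_i$ that annihilates $a_{\gamma'}$ but not $a_\gamma$. Its law is fixed under $\gamma'$ and drifts to infinity under $\gamma$ as $\eta\to\infty$. Hence $\Delta(\eta)\to0$, and $k_\gamma=1$ for every $\gamma$.

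The affinity $\exp\{-(\mu(\eta)-\mu(\eta'))^2/8\}$ depends only on $\eta-\eta'$, and $\mu(\cdot)$ is continuous and one-to-one. So $\mu(\cdot)$ is affine, say with slope $\alpha_\gamma$. Write $\ell=\ln f(\cdot\,;\gamma,\eta=0)$. Definition 3.1(i) and continuity give

$$\ell(y+\eta a_\gamma)-2\ell(y)+\ell(y-\eta a_\gamma)=-\alpha_\gamma^2\eta^2\qquad\text{for all }y\text{ and }\eta.$$

In (a), evaluate this at points where all $T$ errors are equal. The second differences of the log error density are then a constant times the squared step, so it is quadratic. In (b), use two directions $a_\beta$ as coordinate axes. After subtracting a quadratic, $\ell$ is affine in each coordinate separately. It is therefore a polynomial of degree at most two. In both cases the errors are normal, a contradiction. $\square$

**Proofs of results stated in Section 5.**

PROOF OF PROPOSITION 5.1. The $j$th entry of $Z_\gamma$ equals $\frac12+\ln\{f(y;\gamma,e_j,\tau)/f(y;\gamma,0,\tau)\}$ for every $\tau$, where $e_j$ is the $j$th unit vector. It is therefore invariant under $G_1$. The probability of an invariant event is continuous in $\tau$ and constant on a dense orbit, so it does not depend on $\tau$. Definition 3.1(i) now gives the density of $M_i$. Let $\ell_\omega$ be the product of these densities.

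Let $\mathcal M$ be generated by $M_1,\dots,M_N$. Let $\mathcal X$ be the minimal sufficient $\sigma$-field of the sample, and let $\mathcal X_1$ be its $G_1^N$-invariant part. A bounded function that is invariant in its $i$th argument is unchanged by conditioning that argument on $M_i$, as one sees by integrating against functions of the other arguments. Hence $\mathcal X_1\subset\mathcal M$, up to null sets.

For $A\in\mathcal M$, the function $P(A\mid\mathcal X)$ does not depend on the parameter. Since $A$ is invariant under $G_1^N$, so is this function (Stein's argument; see [13]). Thus $\mathcal X_1$ is sufficient for $\mathcal M$, and $\ell_\omega$ is also the likelihood ratio on $\mathcal X_1$.

A rotation $o\in G_N$ commutes with $G_1^N$ and fixes the reference parameter. It therefore carries $\ell_\omega$ to $\ell_{o\omega}$. The Haar average $\int\ell_{o\omega}\,do$ is $G_N$-invariant, and it has the same integral as $\ell_\omega$ over each invariant event. So it is the invariant likelihood.

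Separate the direction of the vector of ones from its complement. The average is then (5.1) with last factor

$$E\exp\{n\operatorname{tr}(\Lambda^{1/2}BW_\gamma^{1/2})\},\tag{A.4}$$

where $B$ is the leading $k\times k$ block of a Haar distributed orthogonal $n\times n$ matrix. This expectation equals ${}_0F_1(n/2;n^2\Lambda W_\gamma/4)$ by [20], Theorem 7.4.1. $\square$

LEMMA A.3. *Uniformly for bounded $\Lambda$ and $W_\gamma$,*

$$\begin{aligned}\ln\mathcal L_N(\theta)=L_N(\theta)&-\frac N2(\bar Z_\gamma-\bar\mu)'\Lambda(I+\Lambda)^{-1}(\bar Z_\gamma-\bar\mu)\\&-nD(\Lambda,W_\gamma)+R(\Lambda,W_\gamma)+o(1).\end{aligned}\tag{A.5}$$

*Here $R$ is continuous, $D\ge0$ is smooth at positive definite arguments, and $D(\Lambda,I+\Lambda)=0$.*

PROOF. For $n\ge2k$, the block $B$ has density proportional to $|I-BB'|^{(n-2k-1)/2}$ on $\{BB'<I\}$ ([10], Chapter 7). With $C=\Lambda^{1/2}W^{1/2}$, define

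$$\Phi(\Lambda,W)=\max_B\Big\{\operatorname{tr}(C'B)+\frac12\ln|I-BB'|\Big\}.$$

The determinant $|I-BB'|$ equals that of the positive definite matrix $\left(\begin{smallmatrix}I&B\\B'&I\end{smallmatrix}\right)$. Its logarithm therefore has a negative definite Hessian, and it tends to $-\infty$ at the boundary. The maximizer is unique, interior, nondegenerate and smooth in $C$.

Apply Laplace's method to (A.4) and to the normalizing constant. The logarithm of (A.4) is $n\Phi$ plus a continuous function plus $o(1)$, uniformly for bounded $C$. (Away from the maximizer, the factor $|I-BB'|^{-(2k+1)/2}$ is absorbed by $2k+1$ of the $n$ powers of the integrand.) Subtracting $L_N$ gives (A.5) with

$$D(\Lambda,W)=\frac12\operatorname{tr}\Lambda+\frac12\operatorname{tr}\{\Lambda(I+\Lambda)^{-1}W\}-\frac12\ln|I+\Lambda|-\Phi(\Lambda,W).$$

By concavity of the log determinant,

$$\ln|I-BB'|\le\operatorname{tr}\Lambda-\operatorname{tr}\{B'(I+\Lambda)B\}-\ln|I+\Lambda|,$$

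with equality if $I-BB'=(I+\Lambda)^{-1}$. Insert this bound in $\Phi$. The resulting quadratic is maximized at $B=(I+\Lambda)^{-1}C$, and its maximum value gives $D\ge0$. If $W=I+\Lambda$, this $B$ satisfies the condition for equality, so $D=0$. $\square$

PROOF OF THEOREM 5.1. Let $P_N$ be the law of $(M_1,\dots,M_N)$ with density $\mathcal L_N(\theta_N)$. It is the average of the true law over rotations. Both estimators are invariant, so their true joint distribution is their distribution under $P_N$. Let $Q_N$ be the law of an i.i.d. sample from $\varphi_{\theta_N}$.

We first work under $Q_N$. Assumption 5.1 gives uniform laws of large numbers, the information identity and Lindeberg's condition. The classical likelihood argument ([23], Chapter 5) then yields three facts.

1. An estimator that maximizes $L_N$ up to $O_p(1)$ is consistent. One that does so up to $o_p(1)$ equals $\tilde\theta_N+o_p(N^{-1/2})$.
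2. $\sqrt N(\tilde\theta_N-\theta_N)=\mathcal I^{-1}S_N+o_p(1)$, where the normalized score $S_N$ at $\theta_N$ converges to $N(0,\mathcal I)$.
3. $W_\gamma$ converges uniformly in probability to a continuous limit, which equals $I+\Lambda^*$ at $\gamma^*$.

With probability tending to one, the first-order conditions for $\tilde\theta_N$ set its mean to $\bar Z_{\tilde\gamma}$ and give $I+\tilde\Lambda=(n/N)W_{\tilde\gamma}$. Since $D$ is smooth and has its minimum at $W=I+\Lambda$, the two nonpositive terms in (A.5) are $o_p(1)$ at $\tilde\theta_N$. The inequality $\mathcal L_N(\hat\theta_N)\ge\mathcal L_N(\tilde\theta_N)$ thus implies

$$L_N(\hat\theta_N)\ge L_N(\tilde\theta_N)+R(\tilde\Lambda,W_{\tilde\gamma})-R(\hat\Lambda,W_{\hat\gamma})+o_p(1).$$

The difference of the $R$ terms is $O_p(1)$, so $\hat\theta_N$ is consistent. That difference is then $o_p(1)$, so $\sqrt N(\hat\theta_N-\tilde\theta_N)\to_p0$ under $Q_N$.

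We now pass to $P_N$. Under the true law, the $Z_{\gamma_N}(M_i)$ are independent $N(\mu_i,I)$. The event

$$A_N=\{\operatorname{tr}W_{\gamma_N}\le k+\operatorname{tr}\Lambda^*+1\}$$

therefore has probability tending to one under $P_N$, as it does under $Q_N$. By (A.5), $dP_N/dQ_N$ is uniformly bounded on $A_N$. Hence $P_N$ is contiguous to $Q_N$, and the statements of convergence in probability carry over.

Let $\xi_N=\sqrt N(\bar Z_{\gamma_N}-\bar\mu_N,\;W_{\gamma_N}-I-\Lambda_N)$. Under $Q_N$, it is asymptotically a linear function of the $(\bar\mu,\Lambda)$ block of $S_N$. In the limit, that block is uncorrelated with the $\gamma$ block of $\mathcal I^{-1}S_N$. Hence

$$\big(\sqrt N(\hat\gamma_N-\gamma_N),\xi_N\big)\to_d(\zeta,\xi)\quad\text{under }Q_N,$$

with $\zeta$ and $\xi$ independent. A second-order expansion of $D$ in (A.5) gives $dP_N/dQ_N=h(\xi_N)+o_p(1)$ for a bounded continuous function $h$. Since the ratio is bounded on $A_N$, every bounded continuous $u$ satisfies

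$$E_{P_N}u\big(\sqrt N(\hat\gamma_N-\gamma_N)\big)\to Eu(\zeta)\,Eh(\xi).$$

Taking $u=1$ shows that $Eh(\xi)=1$. This proves (a).

For (b), fix a vector $v$. An i.i.d. sample from $\varphi_{\theta^*+v/\sqrt N}$ is a mixture of laws with fixed effects and a common $\gamma$. The mixing distribution gives probability tending to one to $\{|\theta(\omega)-\theta^*|\le\delta\}$. Up to $o(1)$, the supremum in (b) is therefore at least the largest risk over any finite set of such $v$.

The family $\varphi_\theta$ is differentiable in quadratic mean ([23], Lemma 7.6). By the local asymptotic minimax theorem ([23], Theorem 8.11), the supremum over finite sets of the lower limit of this largest risk is at least $Ew(\zeta)$. This proves the bound. Part (a) holds along every sequence $\theta_N\to\theta^*$, so a diagonal argument shows that MILE attains it. $\square$
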